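# Autoregressive Nash Learning from Human Feedback: Collapse and Stabilization of Self-Play

Claude

*Autonomous unpublished manuscript*

## Abstract

Nash Learning from Human Feedback (NLHF) aligns a language model by computing the equilibrium of a KL-regularized preference game. Its simplest algorithm is self-play policy gradient, also known as Online IPO. Tiapkin et al. (2025) proved that this method converges when the regularization $\beta$ is large, and asked whether such a condition is necessary. We show that it is necessary for policies that generate responses token by token. With two tokens and an exact tabular model, Online IPO can start almost at the equilibrium and converge to a stable cycle on which it loses to its own initialization almost 75% of the time. We then determine the order of the stability threshold for autoregressive linear softmax models with a trust region. It is $\Theta(\sqrt H)$ for responses of length $H$. Finally, we prove last-iterate convergence of single-loop Nash Prox, with clipping and a trust region, for every $\beta\in(0,1]$. If the anchor acts token by token, a constant anchor weight suffices at every length, and this is optimal up to a constant factor.

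## 1 Introduction

Human preferences need not come from a reward function. NLHF (Munos et al., 2024) therefore treats alignment as a symmetric game and looks for its von Neumann winner (Dudík et al., 2015). A KL penalty toward a reference policy makes this equilibrium unique and makes the game strongly monotone in policy space.

**The stability question.** Language models are trained in parameter space, where monotonicity is lost. Online IPO has the equilibrium as its stationary point (Calandriello et al., 2024), but this does not show that training reaches it. Tiapkin et al. (2025) prove convergence under a lower bound on $\beta$, and leave open whether that bound reflects a real instability.

For general parametrizations their condition is $\beta\ge\sqrt2M_g^2/\mu_F$, where $M_g$ bounds the score and $\mu_F$ is the smallest Fisher eigenvalue. Taking a trace shows that this threshold exceeds the number of parameters. They avoid the condition with a double-loop proximal method, whose total regularization must meet the same bound. Their practical single-loop algorithm, Nash Prox, is not covered by this analysis.

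**Our approach.** We use the autoregressive structure of the policy. Each prefix is trained at a rate proportional to how often it is generated. When the first token oscillates, later tokens therefore see a biased sample of opponents. We show that this bias can sustain the oscillation and remove the good responses from the model. For the positive results, we use the fact that the score is a martingale along the response.

**Contributions.**

- We construct a two-token game in which Online IPO, started at the reference policy, moves from a near-equilibrium to a cycle that is almost singular to the equilibrium. This happens for all small $\beta$ (Theorem 1).
- We show that $\beta\ge3\sqrt H$ gives convergence for every realizable autoregressive linear softmax model. The finite-sample bound does not involve the vocabulary, the reference policy or the Fisher matrix. The order $\sqrt H$ is sharp (Theorem 2).
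- We prove an $O(1/t)$ last-iterate rate for single-loop Nash Prox with one comparison per step. A token-level anchor of weight $50$ works at every length (Theorem 3). Light anchors and fast targets can both fail (Proposition 4).

## 2 Related work

**Nash Learning from Human Feedback.** Mirror-descent methods converge in policy space at every regularization strength (Sokota et al., 2023; Munos et al., 2024). Zhou et al. (2025) give a gradient implementation of an extragradient method that samples responses uniformly. The closest work is Tiapkin et al. (2025). We take from it the pairwise estimator, the idea of restricting the logits, and the Nash Prox algorithm.

**Gradient dynamics in games.** Recurrence is known in unregularized hidden bilinear games (Vlatakis-Gkaragkounis et al., 2019), and spurious attractors are known for nonconvex–nonconcave objectives (Hsieh et al., 2021). Hennes et al. (2020) observe that softmax policy gradients adapt slowly on rare actions. Zeng et al. (2022) obtain convergence in regularized Markov games by using unequal step sizes. Our example is strongly monotone in policy space and uses the standard tabular softmax.

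**Anchored policy gradients.** Moving anchors appear in Perolat et al. (2021), and Maidment et al. (2026) regularize self-play toward a moving average of the parameters. Tang and Munos (2025) point out that differentiating a per-token KL loss does not give the gradient of the sequence-level KL. We use this difference in Section 5.

## 3 Setting

We fix one prompt. Responses $y$ are the leaves of a finite prefix tree of depth at most $H$. A prefix $s$ is an internal node, and $si$ is its extension by the token $i$. For a policy $\pi$, let $\pi(s)$ be the probability of $s$ and $\pi_s$ the next-token law. The symbols $\mathbb E_s,\mathrm{Var}_s,\mathrm{Cov}_s$ refer to $i\sim\pi_s$.

**Regularized preference game.** The margin $a(y,y')=\mathcal P(y\succ y')-\frac12$ is antisymmetric, and we extend it bilinearly. For a full-support reference $\pi^{\rm ref}$, the exploitability is
$$\mathrm{SubOpt}_\beta(\pi)=\max_\mu\{a(\mu,\pi)-\beta\,\mathrm{KL}(\mu\|\pi^{\rm ref})\}+\beta\,\mathrm{KL}(\pi\|\pi^{\rm ref}).$$
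It has a unique zero $\pi^\star$ (Munos et al., 2024), which satisfies
$$\pi^\star(y)\propto\pi^{\rm ref}(y)\exp\big(a(y,\pi^\star)/\beta\big).\tag{1}$$

**Policy parametrization.** Given features with $\|\phi(si)\|\le1$, the autoregressive linear softmax model is
$$\pi_\theta(i\mid s)\propto\pi^{\rm ref}(i\mid s)\exp\langle\theta,\phi(si)\rangle .$$
We restrict $\theta$ to the span of the differences $\phi(si)-\phi(si')$, which contains all gradients. Then $\theta\mapsto\pi_\theta$ is injective and the Fisher matrix is positive definite. We call the model

- *realizable* if $\pi^\star=\pi_{\theta^\star}$ for some $\theta^\star$;
- *complete* if it contains every full-support policy;
- *tabular* if the features are orthonormal, in which case it is complete.

**Additional notations.** Let $\operatorname{osc}f=\max f-\min f$. The trust region of radius $r$ is the compact convex set
$$\mathcal C_r=\{\theta:\operatorname{osc}_i\langle\theta,\phi(si)\rangle\le r\text{ for all }s\}.$$
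Euclidean projection onto it is denoted by $\Pi_r$. If $\pi'\propto\pi e^f$, then $\pi'_s(i)\propto\pi_s(i)\,\mathbb E_\pi[e^f\mid si]$, so
$$\operatorname{osc}\log(\pi'_s/\pi_s)\le\operatorname{osc}f.\tag{2}$$
In particular, $\theta^\star\in\mathcal C_{1/\beta}$.

## 4 Self-Play Policy Gradients

Write $\ell_\theta=\beta\log(\pi_\theta/\pi^{\rm ref})$. Draw $y,y'\sim\pi_\theta$ independently and observe $\omega\sim\mathrm{Ber}(\mathcal P(y\succ y'))$. The Online IPO direction is
$$\widehat F(\theta)=\tfrac12\big(\nabla\log\pi_\theta(y)-\nabla\log\pi_\theta(y')\big)\big(\omega-\tfrac12-\ell_\theta(y)+\ell_\theta(y')\big).\tag{3}$$
Its mean is
$$F(\theta)=\mathbb E_{y\sim\pi_\theta}\big[\nabla\log\pi_\theta(y)\,\big(a(y,\pi_\theta)-\ell_\theta(y)\big)\big].$$
We study the flow $\dot\theta=F(\theta)$ and the iteration
$$\theta_{t+1}=\Pi_{1/\beta}\big(\theta_t+\gamma_t\widehat F(\theta_t)\big).\tag{4}$$

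### 4.1 Collapse with Two Tokens

**Theorem 1 (Collapse of Online IPO).** For every $\eta\in(0,\frac14)$ there are a tree of depth two, a preference, a reference policy and $\beta_0>0$ such that the following holds for the tabular model and all $\beta\in(0,\beta_0]$.

1. The reference is almost optimal: $\mathrm{KL}(\pi^\star\|\pi^{\rm ref})\le\eta$ and $\mathrm{SubOpt}_\beta(\pi^{\rm ref})\le\eta$.
2. The flow started at $\pi^{\rm ref}$ stays in the interior of $\mathcal C_{1/\beta}$ and converges to an exponentially stable periodic orbit. Every policy in a neighborhood of this orbit satisfies
$$\mathcal P(\pi^{\rm ref}\succ\pi)\ge\tfrac34-\eta,\qquad \mathrm{TV}(\pi,\pi^\star)\ge1-\eta.\tag{5}$$
3. Let $\delta>0$, $\theta_0=0$ and $\sum_t\gamma_t=\infty$, with $\sum_t\gamma_t^2$ sufficiently small. With probability at least $1-\delta$, the projection in (4) is never active and all late iterates satisfy (5).

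The failure occurs with an exact model, exact gradients and infinitesimal steps. Appendix B contains the proof.

*Sketch of the proof.* The first token is a topic $\sigma\in\{\pm1\}$. The second is one of $N$ good tokens ($j=1$) or $N$ bad tokens ($j=0$). For $q<1$ close to $1$, set
$$a(y,y')=\tfrac14(j-j')(q-\sigma\sigma').\tag{6}$$
A bad response narrowly beats a good response on the same topic. It almost always loses to a good response on the other topic.

Let $m=\mathbb E_\pi\sigma$. After topic $\sigma$, good tokens have an advantage proportional to $q-\sigma m$. They are trained at a rate proportional to $1+\sigma m$. Averaging over the two topics gives the drift
$$\tfrac12\sum_\sigma(1+\sigma m)(q-\sigma m)=q-m^2 .$$
So good tokens lose mass whenever the topic oscillates widely enough. For large $N$, the amplitude of this oscillation and the inverse mass of the good tokens follow a predator–prey system. At its stable point the good tokens have mass of order $\beta N$. ∎

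**Is intransitivity the cause?** No. Rank the four classes as $(+,\text{bad})$, $(+,\text{good})$, $(-,\text{bad})$, $(-,\text{good})$, and let $a_0$ be the margin of this deterministic ranking. Then
$$a(y,y')=a_0(y,y')+w(y)-w(y'),\qquad w=\big(0,\tfrac{1+q}4,\tfrac12,\tfrac{3+q}4\big).$$
The game $a_0$ with reference proportional to $\pi^{\rm ref}e^{w/\beta}$ has the same flow on policies, and hence the same cycle. Exponentially stable cycles survive small smooth perturbations, so they also occur under Bradley–Terry preferences. In this variant we do not claim that the cycle is reached from the reference.

### 4.2 Theoretical Guarantees

**Theorem 2 (The stability threshold is of order $\sqrt H$).**

1. Let the model be realizable, $\beta\ge3\sqrt H$ and $\theta_0\in\mathcal C_{1/\beta}$. Then the iterates (4) satisfy
$$\sum_{t<T}\gamma_t\,\mathbb E\,\mathrm{SubOpt}_\beta(\pi_{\theta_t})\le2\|\theta_0-\theta^\star\|^2+8H^3\sum_{t<T}\gamma_t^2 .$$
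If $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$, then $\theta_t\to\theta^\star$ almost surely. The projected flow also converges to $\theta^\star$.
2. For all large $H$ and all $\beta\le\sqrt H/61$, there are a realizable instance and a point of $\mathcal C_{1/\beta}$ from which the projected flow stays bounded away from $\theta^\star$.

With a tuned constant step, the average exploitability is at most $8\|\theta_0-\theta^\star\|\sqrt{H^3/T}$. This needs neither a compatibility assumption nor growing batches. The proof is in Appendix C.

**Why $\sqrt H$?** Two policies in the trust region differ by $O(\beta^{-2})$ in KL at each token. When $H\gg\beta^2$, the KL penalty on later tokens can push earlier tokens away from the equilibrium. Part 2 uses this effect, which is different from the oscillation in Theorem 1. Its example shares weights across positions and starts away from the reference.

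## 5 Nash Prox with Token-Level Anchors

We now return to small $\beta$. Nash Prox keeps a target $\bar\pi=\pi_{\bar\theta}$ and adds an anchor of weight $\tau$ toward it. We use the clipped reward
$$g_\theta(y)=a(y,\pi_\theta)-\mathrm{clip}_{[-1,1]}\,\ell_\theta(y).$$
With $\pi=\pi_\theta$, the update direction is
$$\Psi(\theta,\bar\theta)=\mathbb E_\pi[g_\theta\nabla\log\pi_\theta]-\tau\begin{cases}\nabla_\theta\mathrm{KL}(\pi\|\bar\pi)&\text{(sequence anchor)},\\[2pt] \sum_s\pi(s)\,\nabla_\theta\mathrm{KL}(\pi_s\|\bar\pi_s)&\text{(token anchor)}.\end{cases}$$
The sequence anchor is that of Tiapkin et al. (2025). The token anchor stops the gradient through the prefix.

An unbiased estimate $\widehat\Psi$ needs one comparison. Clip $\ell_\theta$ in (3). For the sequence anchor, subtract $\tau\log\frac{\pi(y)}{\bar\pi(y)}\nabla\log\pi_\theta(y)$. For the token anchor, subtract $\tau\nabla_\theta\mathrm{KL}(\pi_s\|\bar\pi_s)$ summed over the prefixes $s$ of $y$. The algorithm is
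$$\theta_{t+1}=\bar\theta_t+\Pi_{3/\tau}\big(\theta_t+\gamma_t\widehat\Psi_t-\bar\theta_t\big),\qquad \bar\theta_{t+1}=(1-\kappa\gamma_t)\bar\theta_t+\kappa\gamma_t\theta_{t+1}.\tag{7}$$

### 5.1 Theoretical Guarantees

**Theorem 3 (Convergence of single-loop Nash Prox).** Let the model be complete, $\beta\in(0,1]$ and $\theta_0-\bar\theta_0\in\mathcal C_{3/\tau}$. Use either the sequence anchor with $\tau\ge10\sqrt H$ or the token anchor with $\tau\ge50$.

There is $\kappa_0>0$ such that, for all $\kappa\in(0,\kappa_0]$ and $\delta>0$, suitable steps $\gamma_t=\gamma/(t+t_0)$ give an event $\Omega$ of probability at least $1-\delta$ on which $\pi_{\theta_t}\to\pi^\star$. Moreover,
$$\mathbb E\big[\mathrm{SubOpt}_\beta(\pi_{\theta_t})\,\mathbf 1_\Omega\big]=O(1/t).$$

The token-anchor weight is universal. The quantities $\kappa_0,\gamma,t_0$ and the constant in the rate depend on the instance. The next result shows that neither the lower bound on $\tau$ nor the upper bound on $\kappa$ can be dropped.

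**Proposition 4 (Light or fast anchors fail).** In the instance of Theorem 1, consider
$$\dot\theta=\Psi(\theta,\bar\theta),\qquad\dot{\bar\theta}=\kappa(\theta-\bar\theta),\qquad\theta(0)=\bar\theta(0)=0,$$
with either anchor. Then $\theta-\bar\theta$ stays inside $\mathcal C_{3/\tau}$, and (5) holds at all late times, in each of these cases:

1. $\beta+\tau\le\beta_0$ and $\kappa\le\beta+\tau$;
2. $\beta\le\beta_0$, $\tau$ is arbitrary, and $\kappa$ is sufficiently large.

In particular, a weight proportional to $\beta$, such as $\tau=10\beta$, does not guarantee stability for small $\beta$. Both results are proved in Appendix D.

## 6 Conclusion

Online IPO needs a stability condition for autoregressive policies, and without one it can destroy an almost optimal model. Regularization of order $\sqrt H$ is necessary and sufficient over the class of realizable linear softmax models. For complete models, a slow token-level anchor of constant weight gives convergence for every $\beta\in(0,1]$.

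Our results concern plain gradient steps and logits that are linear in the parameters. For the tabular subclass, we only locate the threshold of (4) between a positive constant and $3\sqrt H$.

## A Preliminaries

We use the Robbins–Siegmund theorem in the following form. Suppose $Z_t,Y_t\ge0$ are adapted and $\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t-Y_t+\epsilon_t$, with deterministic summable $\epsilon_t\ge0$. Then almost surely $Z_t$ converges and $\sum Y_t<\infty$.

**Lemma 5 (Exploitability).** $\mathrm{SubOpt}_\beta(\pi)\le\big(\beta+\frac1{4\beta}\big)\mathrm{KL}(\pi\|\pi^\star)$.

*Proof.* By (1) and antisymmetry,
$$\mathrm{SubOpt}_\beta(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^\star)+\max_\mu\{a(\mu-\pi^\star,\pi-\pi^\star)-\beta\,\mathrm{KL}(\mu\|\pi^\star)\}.$$
Put $r=\|\mu-\pi^\star\|_1$. By Pinsker's inequality, the expression in braces is at most
$$\tfrac r2\|\pi-\pi^\star\|_1-\tfrac\beta2r^2\le\frac{\|\pi-\pi^\star\|_1^2}{8\beta}.$$
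A second use of Pinsker's inequality gives the claim. ∎

For $\pi=\pi_\theta$ and $\pi'=\pi_{\theta'}$, define
$$u(si)=\langle\theta-\theta',\phi(si)\rangle,\qquad M(y)=\langle\theta-\theta',\nabla\log\pi_\theta(y)\rangle,\qquad\mathcal V=\mathbb E_\pi M^2.$$
The variable $M$ is the sum along $y$ of the martingale increments $u(si)-\mathbb E_su$. Hence $\mathbb E_\pi M=0$ and $\mathcal V=\sum_s\pi(s)\mathrm{Var}_su$.

**Lemma 6 (Score estimates).** If $\theta-\theta'\in\mathcal C_\alpha$ with $\alpha\le1$, then
$$\mathrm{KL}(\pi\|\pi')\le\mathcal V,\qquad \mathbb E_\pi\big[M\log\tfrac\pi{\pi'}\big]\ge\big(1-\alpha\sqrt{H/8}\big)\mathcal V,\qquad \mathbb E_\pi[M\,a(\cdot,\pi-\pi')]\le\frac{\mathcal V}{\sqrt2}.$$

*Proof.* We have $\log(\pi/\pi')=M+S$, where $S$ is the sum along $y$ of
$$\mathrm{KL}(\pi_s\|\pi_s')=\log\mathbb E_se^{-(u-\mathbb E_su)}.$$
Each term is at most $\mathrm{Var}_su$, since $e^t\le1+t+t^2$ on $[-1,1]$. Each term is also at most $\alpha^2/8$, by Hoeffding's lemma. Thus $\mathrm{KL}(\pi\|\pi')=\mathbb ES\le\mathcal V$ and $\mathbb ES^2\le H\alpha^2\mathcal V/8$.

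Cauchy–Schwarz now gives the second claim. It gives the third because $|a(y,\pi-\pi')|\le\frac12\|\pi-\pi'\|_1\le\sqrt{\mathcal V/2}$. ∎

The next lemma is the standard robustness property of attractors (cf. Benaïm, 1999).

**Lemma 7 (Robustness).** Let $f$ be a $C^1$ vector field on an open set. Let $\Gamma$ be an asymptotically stable rest point or periodic orbit, and let $K_0$ be a compact subset of its basin. There is a compact set $K_1$ with the following property.

For every neighborhood $U$ of $\Gamma$ there is $\rho>0$ such that, if a continuous path $w$ starts in $K_0$ and satisfies
$$\Big\|w(t')-w(t)-\int_t^{t'}f(w)\Big\|\le\rho\qquad(0\le t'-t\le1)$$
until it exits $K_1$, then it never exits $K_1$ and eventually stays in $U$.

*Proof.* Take a compact neighborhood $U_0$ of $\Gamma$ in the basin. Let $K_1$ be a compact neighborhood of the closure of the forward orbit of $K_0\cup U_0$. Given $U$, choose a compact neighborhood $U_1\subset U_0$ of $\Gamma$ whose forward orbit has closure in the interior of $U$. For some $T$, the time-$T$ map sends $K_0\cup U_1$ into the interior of $U_1$. Apply Grönwall's inequality on successive intervals of length $T$. ∎

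## B Proof of Theorem 1

Let $e(z)=1/(1+\exp(-z))$, $v=e(1-e)$ and $c=1-2e$, so that $e'=v$ and $v'=cv$. Use the game (6), and fix $q$ and $\zeta_0$ by
$$q=e(\zeta_0)=1-\eta/2 .$$
We first take $N$ large and put $\varepsilon=N^{-1/2}$. We then take $\beta_0\le\varepsilon^4$ with $\beta_0\log(1/\beta_0)\le\varepsilon^4$. Implied constants do not depend on $N$ or $\beta$.

**Step 1: Reduction to three variables.** Policies that are uniform within each class $(\sigma,j)$ form an invariant set. Parametrize them by
$$\pi(\sigma=+)=e(x),\qquad\pi(j=1\mid\sigma)=e(z_\sigma),\qquad m=\tanh(x/2).$$
The reference has $x=0$ and $z_\sigma^0=\zeta_0+\sigma\varepsilon p_0$, where $p_0$ is chosen in Step 2.

From (6),
$$a(y,\pi)=\tfrac14\big[j(q-\sigma m)-q\,\mathbb E_\pi j'+\sigma\,\mathbb E_\pi(j'\sigma')\big].$$
In the tabular model, the logit of $si$ moves at speed $\pi(si)$ times the advantage of $i$ at $s$. Therefore
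$$\begin{aligned}\dot z_\sigma&=\varepsilon^2(1+\sigma m)\,v(z_\sigma)\Big[\tfrac14(q-\sigma m)-\beta(z_\sigma-z^0_\sigma)\Big],\\ \dot x&=\tfrac12(1-m^2)\Big[\tfrac{1+q}4\big(e(z_+)-e(z_-)\big)-\beta(x+k_+-k_-)\Big].\end{aligned}\tag{8}$$
Here $k_\sigma=k(z_\sigma,z^0_\sigma)$, and $k(z,z^0)$ is the KL divergence between Bernoulli laws with means $e(z)$ and $e(z^0)$. Its derivatives are
$$\partial_zk=v(z)(z-z^0),\qquad\partial_{z^0}k=e(z^0)-e(z).\tag{9}$$

Change variables by
$$z_\sigma=\zeta+\sigma\varepsilon p,\qquad X=\tfrac12(x+\sinh x),\qquad b=\frac{2\beta N}{v(\zeta)},\qquad d\tilde t=\tfrac\varepsilon4v(\zeta)\,dt .$$
Note that $dx/dX=1-m^2$ and $db/d\zeta=-cb$.

Work in a region where $(X,p)$ lies in a fixed compact annulus and $b\le b_{\max}$. Step 5 specifies this region independently of $N$ and $\beta$. There $v(\zeta)\ge\beta$ for large $N$, so $|\zeta|\le\log(1/\beta)$. Also,
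$$\frac{v(z_\sigma)}{v(\zeta)}=1+\sigma\varepsilon cp+O(\varepsilon^2),\qquad \frac{e(z_+)-e(z_-)}{v(\zeta)}=2\varepsilon p+O(\varepsilon^3),\qquad k_+-k_-=O(\varepsilon),$$
where $c=c(\zeta)$. In the new time, (8) becomes
$$\begin{aligned}X'&=(1+q)p-\varepsilon bx+O(\varepsilon^2),\\ p'&=-(1-q)m+\varepsilon cp(q-m^2)+O(\varepsilon^2),\\ \zeta'&=\varepsilon(q-m^2)+O(\varepsilon^2).\end{aligned}\tag{10}$$
The remainder bounds hold in $C^2$, because every ratio $v^{(n)}/v$ is bounded.

**Step 2: The fast oscillator.** For $\varepsilon=0$, the pair $(X,p)$ follows the Hamiltonian
$$J=\tfrac{1+q}2p^2+V(X),\qquad V(X)=(1-q)\int_0^Xm .$$
All nonzero orbits are closed. Label each by its enclosed area $A$. Let $T(A)=dA/dJ$ be its period and $\mu(A)$ the time average of $m^2$ on it.

We claim that $\mu'>0$ and that $\mu$ increases from $0$ to $1$. For $r\in(0,1)$, the substitution $V=J\xi$ gives
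$$\oint(m^2-r)\,d\tilde t=\mathrm{const}\cdot\sqrt J\int_0^1\Big(m-\frac rm\Big)\Big|_{V=J\xi}\frac{d\xi}{\sqrt{1-\xi}},$$
with a positive constant. For $X>0$, the function $m$ has positive derivative in $V$, is of order $\sqrt V$ near zero, and tends to $1$. So the last integral has positive derivative in $J$ and increases from $-\infty$ to $1-r$. Thus $\mu-r$ has exactly one zero, and its derivative there is positive. This proves the claim.

Define two integrals over the region enclosed by the orbit:
$$D(A)=\iint(1-m^2)\,dX\,dp,\qquad G(A)=\iint(m^2-q)\,dX\,dp=(1-q)A-D(A).$$
Then $D'=1-\mu$ and $G'=\mu-q$. Hence $D$ is increasing and strictly concave, and $G''>0$. The function $G$ has a negative minimum at some $A_*$ and a unique positive zero $A_0>A_*$.

Choose $p_0>0$ so that $(0,p_0)$ lies on the orbit of area $A_0$.

**Step 3: The return map.** We apply first-order averaging (Sanders et al., 2007) on the section $\{X=0,\ p>0\}$. Take the angle of the oscillator as the independent variable. Then $(A,\zeta)$ solves a periodic equation whose right side is $O(\varepsilon)$ in $C^2$. Its increment over one turn therefore equals the integral along the unperturbed orbit, up to $O(\varepsilon^2)$ in $C^1$.

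The increment of $J$ is the outward flux of the perturbation $\varepsilon(-bx,\ cp(q-m^2))$. By the divergence theorem, this flux is $-\varepsilon(bD+cG)$. So the return map is
$$(A,\zeta)\mapsto(A,\zeta)+\varepsilon T(A)\big(-cG(A)-bD(A),\ -G'(A)\big)+O(\varepsilon^2).\tag{11}$$

**Step 4: The limiting slow system.** For $c=1$ and in the coordinates $(A,b)$, the map (11) is an approximate Euler step for
$$\dot A=T(A)\big(-G(A)-bD(A)\big),\qquad\dot b=T(A)\,b\,G'(A).\tag{12}$$
Let
$$B(A)=-\frac{G(A)}{D(A)}=1-(1-q)\frac A{D(A)} .$$
This function is strictly decreasing, since $D$ is strictly concave and $D(0)=0$. The unique positive rest point is $(A_*,b_*)$, with $b_*=B(A_*)>0$. Its Jacobian has trace $-Tb_*D'<0$ and determinant $T^2b_*DG''>0$.

Following Hsu (1978), consider
$$L=\int_{A_*}^A\frac{G'}{D}+b-b_*\log b .$$
Since $D\le A$, $G'(0)=-q$ and $G'(\infty)=1-q$, the sublevel sets of $L$ are compact in $(0,\infty)^2$. Along (12),
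$$\dot L=T\,G'(A)\big(B(A)-B(A_*)\big)\le0,$$
with equality only at $A=A_*$. The rest point is the only invariant subset of this line. By LaSalle's principle, it attracts the whole open quadrant.

**Step 5: Reaching the cycle.** Fix $A_*<A_1<A_0<A_2$ and $b_1>0$ with $b_1D(A_1)<-G(A_1)/4$. Apply Lemma 7 to (12) with $K_0=[A_1,A_2]\times[b_1,2b_1]$. Choose the annulus and $b_{\max}$ in Step 1 to cover a neighborhood of the resulting set $K_1$. For small $\varepsilon$, the trajectory passes through three stages.

*First stage.* While $\zeta\in[-3,\zeta_0+1]$, we have $b=O(\varepsilon^2)$. The averaged equation with $b=0$ has a solution on which $A\equiv A_0$ and $\zeta$ decreases linearly. By convergence of Euler's method on bounded intervals, after $O(1/\varepsilon)$ turns we have $\zeta\in[-3,-2]$ and $A=A_0+O(\varepsilon)$.

*Second stage.* For $\zeta\le-2$ we have $c\ge\frac12$. While $b\le b_1$, the increment of $A$ in (11) is positive near $A_1$ and negative near $A_2$. So $A$ stays in $[A_1,A_2]$. There $G'$ is bounded below by a positive constant, so $\zeta$ decreases by at least a fixed multiple of $\varepsilon$ per turn. Hence $b$ increases until $(A,b)\in K_0$.

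*Third stage.* On $K_1$, with $\zeta<0$, we have $v=2\beta N/b=O(\varepsilon^2)$. Thus $c=1+O(\varepsilon^2)$, and the return map is the Euler step of (12) up to $O(\varepsilon^2)$ in $C^1$.

Choose a Euclidean norm in which the Jacobian at $(A_*,b_*)$ has negative definite symmetric part. On a small fixed ball around this point, the return map contracts by a factor $1-\mathrm{const}\cdot\varepsilon$ and moves the center by $O(\varepsilon^2)$. It therefore preserves the ball and has an attracting fixed point there. By Lemma 7, the iterates stay in $K_1$ and enter this ball.

So the flow converges to a periodic orbit that is exponentially stable within the symmetric set. All logits along the trajectory are $O(\log(1/\beta))$, so it stays in the interior of $\mathcal C_{1/\beta}$.

**Step 6: Stability in the full model.** The remaining directions are perturbations $\xi$ of the logits within one class, with zero sum. To first order they change neither the class probabilities nor $k_\pm$.

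For a response $y$ of that class, write $\dot\theta_y=\pi(y)\alpha_y$, where $\alpha_y$ is the advantage of its last token. Linearization gives
$$\dot\xi=\pi(y)(\alpha_y-\beta)\,\xi .$$
Since $\theta_y$ is periodic, the multiplier is $\exp\big(-\beta\oint\pi(y)\,dt\big)<1$. The orbit is therefore exponentially stable in the full parameter space.

**Step 7: Conclusion.** Let $\nu=\pi^{\rm ref}(\cdot\mid j=1)$. Since $\mathbb E_\nu\sigma=O(\varepsilon)$, we have $a(\nu,y)\ge\frac q8(1-j)$ for every $y$. Testing $\mathrm{SubOpt}_\beta(\pi^\star)=0$ against $\nu$ gives
$$\tfrac q8\,\pi^\star(j=0)+\beta\,\mathrm{KL}(\pi^\star\|\pi^{\rm ref})\le-\beta\log\pi^{\rm ref}(j=1)\le\beta\eta .$$
Since $a(y,\nu)\le0$, we also have
$$\mathrm{SubOpt}_\beta(\pi^{\rm ref})\le\max_ya(y,\pi^{\rm ref})\le\tfrac12\pi^{\rm ref}(j=0)\le\eta .$$
This proves part 1.

In the third stage $\pi(j=1)=O(\varepsilon^2)$, while $\pi^\star(j=0)=O(\beta)$. Hence $\mathrm{TV}(\pi,\pi^\star)=1-O(\varepsilon^2)$. Moreover, $a(\pi^{\rm ref},\pi)=q^2/4+O(\varepsilon)$. For small $\varepsilon$, both inequalities in (5) are strict, which proves part 2.

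For part 3, apply Lemma 7 to $F$ on the interior of $\mathcal C_{1/\beta}$, with $K_0=\{0\}$. On the resulting compact set $\widehat F$ is bounded, so small steps do not trigger the projection. By Doob's inequality, the stopped martingale $\sum_t\gamma_t(\widehat F-F)(\theta_t)$ is uniformly small with probability at least $1-\delta$, provided $\sum\gamma_t^2$ is small enough. On that event the linear interpolation of the iterates satisfies the hypothesis of the lemma. ∎

## C Proof of Theorem 2

**Upper bound.** By (1), up to an additive constant,
$$a(\cdot,\pi_\theta)-\ell_\theta=a(\cdot,\pi_\theta-\pi^\star)-\beta\log(\pi_\theta/\pi^\star).$$
Apply Lemma 6 with $\theta'=\theta^\star$ and $\alpha=2/\beta$. For every $\theta\in\mathcal C_{1/\beta}$,
$$\langle\theta-\theta^\star,F(\theta)\rangle\le-\Big(\beta-\sqrt{H/2}-\sqrt{1/2}\Big)\mathcal V\le-\tfrac\beta2\,\mathrm{KL}(\pi_\theta\|\pi^\star).\tag{13}$$

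In the trust region $|\ell_\theta|\le H$. The score has orthogonal increments, so $\mathbb E\|\nabla\log\pi_\theta\|^2\le H$. Hence
$$\mathbb E\|\widehat F\|^2\le\tfrac H2\big(2H+\tfrac12\big)^2\le4H^3 .$$
Projection does not increase the distance to $\theta^\star$. Therefore
$$\mathbb E\big[\|\theta_{t+1}-\theta^\star\|^2\mid\theta_t\big]\le\|\theta_t-\theta^\star\|^2-\gamma_t\beta\,\mathrm{KL}(\pi_{\theta_t}\|\pi^\star)+4H^3\gamma_t^2 .$$
Lemma 5 gives $\mathrm{SubOpt}_\beta\le2\beta\,\mathrm{KL}(\cdot\|\pi^\star)$, and summing proves the stated bound.

By Robbins–Siegmund, $\|\theta_t-\theta^\star\|$ converges and $\liminf_t\mathrm{KL}(\pi_{\theta_t}\|\pi^\star)=0$. Compactness and injectivity force the limit to be zero. For the projected flow, (13) makes $\|\theta-\theta^\star\|^2$ a strict Lyapunov function.

**Lower bound.** Let $n=\lfloor H/101\rfloor$. Take responses in $\{\pm1\}^{101n}$, the uniform reference and $a\equiv0$. The parameter is a scalar, and $\theta^\star=0$.

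For the first $n$ tokens put $\phi(si)=i$. For later tokens put $\phi(si)=i$ if the first $n$ tokens have nonpositive sum, and $\phi(si)=0$ otherwise. The flow is gradient descent on $\beta K$, where
$$K(\theta)=n(\theta\tanh\theta-\log\cosh\theta)\Big(1+100\,\pi_\theta\big(y_1+\dots+y_n\le0\big)\Big).$$
By the central limit theorem,
$$K(r/\sqrt n)\to\tfrac{r^2}2\big(1+100\,\Phi(-r)\big),$$
where $\Phi$ is the normal distribution function. This limit exceeds $8$ at $r=1$ and is below $6$ at $r=3$.

Since $K$ cannot increase, the projected flow started at $3/\sqrt n$ never reaches $1/\sqrt n$. The starting point lies in $\mathcal C_{1/\beta}$ whenever $\beta\le\sqrt n/6$. For large $H$ this covers all $\beta\le\sqrt H/61$. ∎

## D Analysis of Nash Prox

### D.1 A Length-Free Bound on Value Differences

For a function $Z$ on the tree, write $\Delta Z=Z(si)-Z(s)$. Write $[\![\,\cdot\,]\!]=\sum_s\pi(s)\mathbb E_s[\,\cdot\,]$, where functions without an argument are evaluated at $s$. Put $\mathcal E(Z)=[\![(\Delta Z)^2]\!]$.

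**Lemma 8.** Let $\pi,\pi'$ have full support and let $|f|\le1$. On the nodes of the tree, define
$$Q=\mathbb E_{\pi'}[f\mid\cdot\,],\qquad R=\mathbb E_\pi[f\mid\cdot\,]-Q .$$
Then $\mathcal E(R)\le128\chi$, where $\chi=\sum_s\pi(s)\,\mathrm{Var}_s(\pi'_s/\pi_s)$.

*Proof.* If $Z$ vanishes on the leaves, telescoping $Z^2$ along a response gives
$$\mathcal E(Z)\le-2[\![Z\Delta Z]\!].\tag{14}$$
Put $d=\mathbb E_s\Delta Q=-\mathbb E_s\Delta R$ and $W=[\![R^2(\Delta Q)^2]\!]$. Since $\Delta Q$ is centered under $\pi'_s$,
$$d=\mathbb E_s\big[(1-\pi'_s/\pi_s)\Delta Q\big].$$
By Cauchy–Schwarz, $[\![\,|Rd|\,]\!]\le\sqrt{\chi W}$. So (14) with $Z=R$ gives
$$\mathcal E(R)\le2\sqrt{\chi W}.\tag{15}$$

Next take $Z=RQ$. We have $|Q|\le1$, $|R|\le2$ and
$$\mathbb E_s\Delta Z=(R-Q)d+\mathbb E_s[\Delta R\,\Delta Q].$$
Hence (14) gives $\mathcal E(Z)\le6\sqrt{\chi W}+2\sqrt{W\mathcal E(R)}$. Since $R\,\Delta Q=\Delta Z-Q(si)\,\Delta R$,
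$$W\le2\mathcal E(Z)+2\mathcal E(R)\le12\sqrt{\chi W}+\tfrac12W+10\,\mathcal E(R)\le32\sqrt{\chi W}+\tfrac12W .$$
Thus $\sqrt W\le64\sqrt\chi$, and (15) finishes the proof. ∎

### D.2 The Inner Problem

Write $\mathcal C=\mathcal C_{3/\tau}$ and fix $\bar\theta$. We look for $\theta^+\in\bar\theta+\mathcal C$ whose policy $\pi^+$ and reward $g^+=g_{\theta^+}$ satisfy
$$\pi^+\propto\bar\pi\,e^{g^+/\tau}\quad\text{(sequence)},\qquad \pi_s^+(i)\propto\bar\pi_s(i)\exp\big(\mathbb E_{\pi^+}[g^+\mid si]/\tau\big)\quad\text{(token)}.\tag{16}$$
Since $|g_\theta|\le\frac32$, completeness and (2) show that each right side defines a continuous self-map of $\bar\theta+\mathcal C$. Brouwer's theorem gives a solution, and $\Psi(\theta^+,\bar\theta)=0$.

**Lemma 9 (Inner stability).** Under the assumptions of Theorem 3, every $\theta\in\bar\theta+\mathcal C$ satisfies
$$\langle\theta-\theta^+,\Psi(\theta,\bar\theta)\rangle\le-\tfrac\tau2\mathcal V,$$
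where $\mathcal V$ is computed with $\theta'=\theta^+$. In particular, $\theta^+$ is unique.

*Proof.* Lemma 6 applies with $\alpha=6/\tau$. Put $U=\log(\pi/\pi^+)$. Since $\beta\le1$, the two clipped penalties differ by at most $\min(|U|,2)$. We use the elementary bound
$$\min(U^2,4)\le4(U-1+e^{-U}).$$
The right side has mean $4\,\mathrm{KL}(\pi\|\pi^+)\le4\mathcal V$ under $\pi$. Therefore
$$\mathbb E_\pi[M(g_\theta-g^+)]\le\big(2+\tfrac1{\sqrt2}\big)\mathcal V\le2.71\,\mathcal V .$$

For the sequence anchor, (16) and Lemma 6 give
$$\langle\theta-\theta^+,\Psi\rangle=\mathbb E_\pi[M(g_\theta-g^+)]-\tau\,\mathbb E_\pi[MU]\le-\big(\tau-2.71-2.13\sqrt H\big)\mathcal V .$$
This proves the claim when $\tau\ge10\sqrt H$.

For the token anchor, let $R=\mathbb E_\pi[g^+\mid\cdot\,]-\mathbb E_{\pi^+}[g^+\mid\cdot\,]$. We have
$$\langle\theta-\theta^+,\nabla_\theta\mathrm{KL}(\pi_s\|\bar\pi_s)\rangle=\mathrm{Cov}_s\big(u,\log(\pi_s/\bar\pi_s)\big).$$
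Together with (16), this gives
$$\langle\theta-\theta^+,\Psi\rangle=-\tau\mathcal V+\mathbb E_\pi[M(g_\theta-g^+)]+\sum_s\pi(s)\,\mathrm{Cov}_s\big(u,R(si)\big).$$
The last sum is at most $\sqrt{\mathcal V\mathcal E(R)}$. The ratio $\pi_s^+/\pi_s$ is proportional to $e^{-u}$ and is at most $e^\alpha$, so $\chi\le e^{2\alpha}\mathcal V$. By Lemma 8, the last sum is at most $\frac32\sqrt{128}\,e^{\alpha}\mathcal V\le20\mathcal V$. Since $22.71\le\tau/2$, the claim follows. ∎

### D.3 Proof of Theorem 3

Let $\Lambda(\theta)=\mathrm{KL}(\pi^\star\|\pi_\theta)$. It is smooth and convex, has positive definite Hessian, and vanishes at $\theta^\star$. Its sublevel sets are therefore compact. Define
$$e_t=\theta_t-\theta^+(\bar\theta_t),\qquad w_t=\bar\theta_t-\theta^\star,\qquad\mathcal L_t=\Lambda(\bar\theta_t)+\|e_t\|^2 .$$
The update (7) preserves $\theta_t-\bar\theta_t\in\mathcal C$. Let $\varsigma$ be the first time that $\mathcal L_t>\mathcal L_0+1$. Up to this time, all parameters lie in a fixed compact set. Below, $c$ and $C$ are positive constants for this set that do not depend on $\kappa\le1$ or $\gamma_t\le1$.

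**Step 1: The inner solution is Lipschitz.** The Fisher matrix is uniformly positive definite on compact sets. So Lemma 9 gives
$$\langle\theta-\theta^+,\Psi(\theta,\bar\theta)\rangle\le-c\|\theta-\theta^+\|^2.\tag{17}$$
Given two targets, put $\theta=\theta^+(\bar\theta_2)+\bar\theta_1-\bar\theta_2$, which lies in $\bar\theta_1+\mathcal C$. Since $\Psi$ is locally Lipschitz, $\|\Psi(\theta,\bar\theta_1)\|\le C\|\bar\theta_1-\bar\theta_2\|$. Then (17) shows that $\theta^+$ is Lipschitz.

By (1), $\operatorname{osc}\ell_{\theta^\star}\le1$. The function $\ell_{\theta^\star}$ is either zero or takes both signs, so $|\ell_{\theta^\star}|<1$. Hence $g_{\theta^\star}$ is constant and $\theta^+(\theta^\star)=\theta^\star$. It follows that
$$\|\bar\theta_{t+1}-\bar\theta_t\|\le C\kappa\gamma_t\big(\|e_t\|+\|w_t\|+\gamma_t\big).\tag{18}$$

**Step 2: The target makes progress.** For the token anchor, (16) reads
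$$\log\frac{\pi_s^+(i)}{\bar\pi_s(i)}=\frac{\mathbb E_{\pi^+}[g^+\mid si]-\mathbb E_{\pi^+}[g^+\mid s]}{\tau}+\mathrm{KL}(\pi_s^+\|\bar\pi_s).$$
Sum this along a response and average under $\pi^\star$. The result is
$$\Lambda(\bar\theta)-\Lambda(\theta^+)=\tfrac1\tau\langle\pi^\star-\pi^+,g^+\rangle+\sum_s\pi^\star(s)\,\mathrm{KL}(\pi_s^+\|\bar\pi_s).$$
For the sequence anchor, the same identity holds with last term $\mathrm{KL}(\pi^+\|\bar\pi)$. In both cases the last term is at least $c\|\theta^+-\bar\theta\|^2$.

Since $g_{\theta^\star}$ is constant and $a$ is antisymmetric,
$$\langle\pi^\star-\pi^+,g^+\rangle=\big\langle\pi^+-\pi^\star,\ \mathrm{clip}\,\ell_{\theta^+}-\ell_{\theta^\star}\big\rangle\ge c\|\theta^+-\theta^\star\|^2.$$
To see the inequality, note that each clipped coordinate is nondecreasing in $\pi^+(y)$, with positive slope near $\pi^\star(y)$. Also, $\theta\mapsto\pi_\theta$ is bi-Lipschitz on compact sets. Convexity of $\Lambda$ now gives
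$$\langle\nabla\Lambda(\bar\theta),\theta^+-\bar\theta\rangle\le-c\|\bar\theta-\theta^\star\|^2.\tag{19}$$

**Step 3: Joint descent.** Let $\xi_t=\widehat\Psi_t-\Psi(\theta_t,\bar\theta_t)$. Up to time $\varsigma$, this is a bounded martingale difference. Nonexpansiveness of the projection, (17) and (18) give
$$\|e_{t+1}\|^2\le(1-c\gamma_t)\|e_t\|^2+C\kappa\gamma_t\|e_t\|(\|e_t\|+\|w_t\|)+2\gamma_t\langle e_t,\xi_t\rangle+C\gamma_t^2 .$$
Smoothness of $\Lambda$ and (19) give
$$\Lambda(\bar\theta_{t+1})\le\Lambda(\bar\theta_t)-c\kappa\gamma_t\|w_t\|^2+C\kappa\gamma_t\|w_t\|\|e_t\|+C\gamma_t^2 .$$
Add the two bounds, and use Young's inequality and $\Lambda(\bar\theta_t)\le C\|w_t\|^2$. For $\kappa\le\kappa_0$ with $\kappa_0$ small, and for $t<\varsigma$,
$$\mathcal L_{t+1}\le(1-c\kappa\gamma_t)\mathcal L_t+2\gamma_t\langle e_t,\xi_t\rangle+C\gamma_t^2 .$$

Take $\gamma_t=2/(c\kappa(t+t_0))$ and $\Omega=\{\varsigma=\infty\}$. For large $t_0$, Doob's inequality gives $\mathbb P(\Omega)\ge1-\delta$. The sequence $r_t=\mathbb E[\mathcal L_t\mathbf 1_{t\le\varsigma}]$ satisfies
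$$r_{t+1}\le\Big(1-\frac2{t+t_0}\Big)r_t+C\gamma_t^2,$$
so $r_t=O(1/t)$. By Robbins–Siegmund, $\mathcal L_t\to0$ almost surely on $\Omega$. Finally, Lemma 5 and Step 1 give $\mathrm{SubOpt}_\beta(\pi_{\theta_t})\le C\mathcal L_t$. ∎

### D.4 Proof of Proposition 4

**Light anchors.** Put $\lambda=\beta+\tau$ and repeat Steps 1–5 of Appendix B with $b=2\lambda N/v$. The target lies in the convex hull of the past trajectory. Hence $\bar x=O(1)$, $\bar z_+-\bar z_-=O(\varepsilon)$, and all logits are $O(\log(1/\lambda))$. In particular, the reward clipping and the trust region are inactive.

The anchor adds the terms
$$-\tau(z_\sigma-\bar z_\sigma)\qquad\text{and}\qquad-\tau(x-\bar x+\bar k_+-\bar k_-)$$
to the two brackets in (8). Here $\bar k_\sigma=k(z_\sigma,\bar z_\sigma)$ for the sequence anchor, and $\bar k_\sigma=0$ for the token anchor. By (9),
$$b(\bar k_+-\bar k_-)=O\big(\varepsilon b+\varepsilon bv\log(1/\lambda)\big)=O(\varepsilon).$$
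So the only change in (10) is an additional term $\varepsilon b(\tau/\lambda)\bar x$ in $X'$.

One turn takes real time $O(1/(\varepsilon v))=O(\varepsilon/\lambda)$. Since $\kappa\le\lambda$, the value $\bar x$ changes by $O(\varepsilon)$ during a turn. A constant field has zero flux, so (11) still holds with a uniformly bounded $O(\varepsilon^2)$ remainder. The first two stages of Step 5, and the confinement to $K_1$, use only this bound. The estimates of Step 7 then give (5).

**Fast targets.** Apply Lemma 7 to $F$ with $K_0=\{0\}$, on the open set where the reward clipping is inactive. We have
$$\tfrac{d}{dt}(\theta-\bar\theta)=\Psi-\kappa(\theta-\bar\theta).$$
So $\|\theta-\bar\theta\|=O(1/\kappa)$ as long as $\theta$ stays in the compact set given by the lemma. The anchor gradient vanishes at $\theta=\bar\theta$, and therefore $\Psi=F+O(1/\kappa)$. For large $\kappa$, Lemma 7 and Theorem 1 give (5). ∎
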